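# A Finite-Battery Calculus for Nodes with Multiple Renewable Energy Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a node that draws constant power from an ideal battery of capacity $B$, charged by $N$ jointly stationary sources. Each source is described only by a linear stochastic energy charging curve, and $m$ bounds its mean deficit below that curve. We ask what fraction of the demand can go unserved when the load equals the total guaranteed rate. The existing superposition rules call for a battery proportional to $N$, even for independent sources. We prove that for independent sources the unserved fraction is at most $m/B$, for every $N$ and any correlation in time. The constant is optimal as $B/m\to\infty$. In the limit of many small independent sources with a common bounding function, we find the exact worst case for every battery size and load. For pairwise independent sources, the worst case over all $N$ is asymptotic to $m\ln^2(B/m)/(\pi^2B)$. For arbitrary dependence, it is exactly a rate-weighted $(\min,+)$ convolution of the convex minorants of the bounding functions. The lower bounds use sources with no peak-power limit.

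**Index Terms**—Stochastic Network Calculus, Renewable Energy, Battery Sizing, Statistical Multiplexing

## I. Introduction

A node powered by renewable energy can improve its reliability in two ways: it can store energy, and it can combine several sources. The interaction of the two is hard to evaluate, because a full statistical model of the sources is rarely available. Wu, Jiang and Marinakis [1] proposed describing a source only by charging curves and bounding functions. They gave two rules for combining sources: a $(\min,+)$ convolution that needs no assumption on dependence, and a Stieltjes convolution for independent sources. They also warned against energy-oblivious service whose average consumption equals the average supply.

Together, these ideas raise a question. *How large a battery makes such a service safe when there are many sources, and how much independence does the answer need?*

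Both rules add up the deficits of the sources. If each source runs on average $m$ units behind its curve, both therefore ask for a battery of at least about $Nm$. A better convolution cannot help, since the deficit of the aggregate can really be that large (Remark 3). A finite battery, however, does not carry a deficit forward. Demand that has gone unserved is never repaid, so only the oscillations of the deficit matter. We analyze these oscillations directly, for jointly stationary sources, an ideal battery and a constant load. The load equals the total guaranteed rate unless stated otherwise. Our contributions are as follows.

- For arbitrary dependence, we give the exact worst-case unserved fraction for any rates and bounding functions (Theorem 1).
- For independent sources, we show that the unserved fraction is at most $m/B$. Thus a battery of size $m/\varepsilon$ meets a target $\varepsilon$ for *any number of sources*. The bound extends to local dependence (Theorem 2).
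- For many small independent sources with a common bounding function, we find the exact limiting worst case at every battery size and load (Theorem 3).
- For pairwise independent sources, the required battery is still bounded in $N$, but it is larger by a squared logarithm. We determine the sharp constant (Theorems 4 and 5).

When only the mean deficit $m$ is known, the answer is as follows, with asymptotics as $B/m\to\infty$. All lower bounds allow energy to arrive in impulses.

| Sources | Worst-case unserved fraction |
|---|---|
| $N$ arbitrarily dependent, $B\ge Nm$ | $Nm/(2B)$ |
| any number, pairwise independent | $\sim m\ln^2(B/m)/(\pi^2B)$ |
| any number, independent | $\sim m/B$, and always $\le m/B$ |

Sections II and III give the notations and the model. Sections IV, V and VI treat arbitrarily dependent, independent and uncorrelated sources, respectively. Section VII reviews related work, and Section VIII concludes.

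## II. Basic Notations

We write $[x]^+=\max\{x,0\}$ and
$$(f\otimes g)(x)=\inf_{0\le y\le x}\{f(y)+g(x-y)\}.$$

A *bounding function* is a non-negative, non-increasing, right-continuous function on $[0,\infty)$ that tends to $0$. Its *convex minorant* $\check f$ is the greatest convex function below $\min\{f,1\}$. It is continuous and decreases to $0$.

For a non-negative, non-decreasing, right-continuous function $H$ that vanishes on $(-\infty,0)$, let
$$U_H(x)=\sum_{n\ge0}H^{\star n}(x).$$
Here $\star$ is the Stieltjes convolution, and $H^{\star0}=1$ on $[0,\infty)$. If $H\ge H'$, then $U_H\ge U_{H'}$. We set $1/\infty=0$.

Source $i$ delivers the energy $C_i(s,t)$ during $(s,t]$, and $C=\sum_{i=1}^NC_i$. Throughout, the $C_i$ are jointly stationary, locally finite random measures on the real line. They may have atoms, which we call *impulses*. Ergodicity is not assumed.

## III. Energy Models and Unserved Energy

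### A. The Charging Model

**Definition 1.** The *deficit* of source $i$ at rate $\rho_i>0$ is
$$W_i(t)=\sup_{s\le t}\,[\rho_i(t-s)-C_i(s,t)].$$
The source has the *lower charging curve* $\rho_it$ with bounding function $f_i$, written $C_i\sim\langle f_i,\rho_i\rangle$, if $\Pr\{W_i(t)>x\}\le f_i(x)$ for all $x\ge0$.

We put
$$\rho=\sum_i\rho_i,\qquad S=\sum_iW_i,\qquad m_i=\mathbb EW_i(0)\le\int_0^\infty f_i .$$
Whenever $m$ appears, it is a finite positive number with $\sum_i\rho_im_i\le\rho m$. The definition gives, for $s\le t$,
$$\rho_i(t-s)-C_i(s,t)\ \le\ W_i(t)-W_i(s)\ \le\ \rho_i(t-s).\tag{1}$$

**Remark 1.** Definition 1 is the lower curve of [1] in the usual virtual-backlog form, as used in [2]. Read literally, the corresponding inequality in [1] forces its bounding function to vanish, because its infimum includes $s=t$.

### B. The Battery

The node has a lossless battery of capacity $B>0$, initially full. It demands constant power $\lambda>0$ and is served whenever energy is available.

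First let time be slotted, and let $x_k$ be demand minus supply in slot $k$. The empty space $D_k$ in the battery satisfies $D_0=0$ and
$$D_k=\min\{B,[D_{k-1}+x_k]^+\},\qquad y_k=D_{k-1}+x_k-D_k.\tag{2}$$
A positive $y_k$ is unserved demand, and a negative $y_k$ is overflow.

**Lemma 1.** *Both $D_k$ and $y_k$ are non-decreasing in $x_1,\dots,x_k$, and $|y_k|\le|x_k|$. Moreover,*
$$\sum_{k=1}^K[y_k]^+=\max_{\mathcal I}\sum_{I\in\mathcal I}\Big(\sum_{k\in I}x_k-B\Big),$$
*where $\mathcal I$ ranges over families of disjoint blocks of consecutive slots.*

All lemmas are proved in the Appendix.

**Definition 2.** The *unserved energy* up to time $T$ is
$$L(T)=\sup\sum_j\big[\lambda(t_j-s_j)-C(s_j,t_j)-B\big],\tag{3}$$
where the supremum is over finite, possibly empty, families of disjoint intervals $(s_j,t_j]\subset(0,T]$. The *unserved fraction* is
$$\varepsilon=\lim_{T\to\infty}\frac{\mathbb EL(T)}{\lambda T}.$$

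By Lemma 1 and right-continuity, $L(T)$ is the increasing limit of the slotted unserved energy with slot length $T2^{-n}$. Clearly $0\le L(T)\le\lambda T$. Splitting an interval in (3) costs $B$, so $\mathbb EL(T)$ is superadditive and $\mathbb EL(T)+B$ is subadditive. Hence the limit exists, and for every $T$,
$$\frac{\mathbb EL(T)}{\lambda T}\le\varepsilon\le\frac{\mathbb EL(T)+B}{\lambda T}.\tag{4}$$
Dividing (3) by $\lambda$ shows that $\varepsilon$ is non-decreasing in $\lambda$. An upper bound for $\lambda=\rho$ thus holds for all $\lambda\le\rho$.

**Remark 2.** Suppose the power-rate function $\mathcal P$ is convex and increasing, with $\mathcal P(0)=0$. An energy-oblivious service of rate $r$ demands $\lambda=\mathcal P(r)$. Since $\mathcal P^{-1}(u)\ge ru/\lambda$ for $u\le\lambda$, the fraction of service lost is at most $\varepsilon$.

We will use two further facts.

**Lemma 2.** *If $X$ and $X'$ have the same distribution, then $\mathbb E[X-X']^+=\mathbb E[X'-X]^+$. In particular, if either is finite, then $X-X'$ is integrable with mean zero.*

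**Lemma 3.** *For $b\ge0$ and $s\le t$,*
$$[W_i(t)-b]^+-[W_i(s)-b]^+\le\rho_i\int_s^t\mathbf 1\{W_i(u)>b\}\,du.$$

## IV. Multiple Sources with Arbitrary Dependence

We start with the case in which nothing is known about the dependence between sources.

**Theorem 1.** *Let $\lambda=\rho$. The maximum of $\varepsilon$ over all jointly stationary sources with $C_i\sim\langle f_i,\rho_i\rangle$ is*
$$\frac1\rho\,\big(\rho_1\check f_1\otimes\cdots\otimes\rho_N\check f_N\big)(B).\tag{5}$$
*In terms of the mean deficit alone, $\varepsilon\le Nm/(2B)$. This bound is attained, with equal rates, whenever $B\ge Nm$.*

*Proof.* Let $\ell_i(b)$ be the mean unserved energy per unit time when source $i$ alone serves the load $\rho_i$ with a battery $b\ge0$. By (3), $\ell_i$ is convex. By (1),
$$\rho_i(t-s)-C_i(s,t)-b\le[W_i(t)-b]^+-[W_i(s)-b]^+.$$
Lemma 3 therefore gives $\ell_i(b)\le\rho_i\Pr\{W_i(0)>b\}$, and convexity gives $\ell_i\le\rho_i\check f_i$. If $\sum_ib_i=B$, then (3) yields $\rho\varepsilon\le\sum_i\ell_i(b_i)$. Thus (5) is an upper bound.

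For the converse, let $g_i=\rho_i\check f_i$ and $g=g_1\otimes\cdots\otimes g_N$. We may assume $g(B)>0$. As $g$ is convex and tends to $0$, it has a subgradient $-\beta<0$ at $B$. Put
$$h_i=\inf_{x\ge0}\{g_i(x)+\beta x\}\in[0,\rho_i].$$
Then $\sum_ih_i=\inf_x\{g(x)+\beta x\}=g(B)+\beta B$.

Let all sources have period $1/\beta$ and a common uniform phase. Source $i$ delivers power $\rho_i$, except during the last $h_i/(\beta\rho_i)$ time units of each period, when it delivers nothing. At the end of the period it delivers an impulse $h_i/\beta$. Then
$$\Pr\{W_i(t)>x\}=[h_i-\beta x]^+/\rho_i\le\check f_i(x).$$
In (3), take the intervals running from the start of each period to just before its end. This gives $\rho\varepsilon\ge\beta(\sum_ih_i/\beta-B)=g(B)$.

Finally, Jensen's inequality gives $2b\,\ell_i(b)\le\int_0^{2b}\ell_i\le\rho_im_i$. Taking $b_i=B/N$ yields $\varepsilon\le Nm/(2B)$. Equality follows from (5) with equal rates and $f_i(x)=(Nm/B)[1-Nx/(2B)]^+$, whose integral is $m$. ∎

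For equal rates and a common convex $f\le1$, the worst case is $f(B/N)$. The $(\min,+)$ rule of [1, Sec. VI], applied to the deficits, gives $Nf(B/N)$. The factor $N$ in front can thus be removed, but the battery must still grow in proportion to $N$.

## V. Improvement for Independent Sources

### A. A Bound for Any Number of Sources

The battery level depends on the whole past of every source. To decouple it from source $i$, we compare it with a battery for which that source is permanently switched off. The comparison is crude on each sample path, but after the right summation it loses nothing in the leading constant.

**Theorem 2.** *Let $\lambda\le\rho$. If the sources are independent, then*
$$\varepsilon\le\frac mB.\tag{6}$$
*More generally, assume that all $m_i$ are finite and that each $C_i$ is independent of the family $(C_j)_{j\notin\Gamma_i}$, for some index set $\Gamma_i\ni i$. Then*
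$$\varepsilon\le\frac1{\rho B}\sum_im_i\,\rho(\Gamma_i),\qquad\text{where }\rho(\Gamma_i)=\sum_{j\in\Gamma_i}\rho_j.\tag{7}$$

*Proof.* It suffices to prove (7) for $\lambda=\rho$. Divide $(0,T]$ into $K$ slots of length $\delta$, and write $S_k=S(k\delta)$. Run (2) with $x_k=S_k-S_{k-1}$. By (1) and Lemma 1, $\sum_k[y_k]^+$ bounds the slotted unserved energy of the node.

We have $D_k=B$ when $y_k>0$, and $D_k=0$ when $y_k<0$. Hence $B[y_k]^+=D_ky_k$. Put $Y_k=S_k-D_k$. Then $y_k=Y_k-Y_{k-1}$, and so $Y_ky_k\ge(Y_k^2-Y_{k-1}^2)/2$. Summing over $k$ gives
$$
\begin{aligned}
B\sum_k[y_k]^+&=\sum_kS_ky_k-\sum_kY_ky_k\\
&\le\sum_kS_ky_k+\tfrac12\big(S_0^2-(S_K-D_K)^2\big)\\
&\le\sum_i\Big(\sum_kW_i(k\delta)y_k+W_i(T)D_K\Big)+\tfrac12(S_0^2-S_K^2).
\end{aligned}\tag{8}
$$
By (1), $S_K^2-S_0^2\le2\rho TS_K$, which is integrable. The last term of (8) thus has mean zero by Lemma 2.

Now fix $i$, and let $D_k^i,y_k^i$ solve (2) with the input
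$$x_k^i=\rho(\Gamma_i)\delta+\sum_{j\notin\Gamma_i}\big[W_j(k\delta)-W_j((k-1)\delta)\big].$$
By (1), $x_k\le x_k^i$. Lemma 1 gives $y_k\le y_k^i$ and $D_K\le D_K^i$. Since $W_i\ge0$, the $i$th summand of (8) is at most
$$\sum_kW_i(k\delta)y_k^i+W_i(T)D_K^i.$$
The variables $y_k^i$ and $D_K^i$ are integrable and independent of $W_i$. This expression therefore has mean
$$m_i\,\mathbb E\Big[\sum_ky_k^i+D_K^i\Big]=m_i\,\mathbb E\sum_kx_k^i=m_i\,\rho(\Gamma_i)\,T.$$
Sum over $i$ and let $K=2^n\to\infty$. Monotone convergence gives $B\,\mathbb EL(T)\le T\sum_im_i\rho(\Gamma_i)$. ∎

The theorem uses only first moments and no mixing condition in time. If the rates are equal and each $\Gamma_i$ has at most $k$ members, as with local weather, then (7) gives $\varepsilon\le km/B$.

**Remark 3.** The bound (6) cannot be obtained by bounding the probability that the aggregate deficit at rate $\rho$ exceeds $B$. Let source $i$ deliver an impulse $2m$ every $2m/\rho_i$ time units. Take independent uniform phases and rationally independent rates. The aggregate deficit is $S(t)-\inf_{s\le t}S(s)$, and the infimum is $0$ by Kronecker's theorem. The aggregate deficit is thus a sum of $N$ independent uniform variables on $[0,2m]$. For fixed $B$, it exceeds $B$ with probability tending to one as $N\to\infty$.

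### B. The Exact Worst Case for Many Small Sources

We need two classical results. The first is the finite-dam formula [3].

**Lemma 4.** *Let $C$ consist of impulses whose times and sizes form a Poisson process of intensity $dt\,\nu(dy)$, where $\nu$ is finite and has a finite first moment. Then*
$$\varepsilon=\frac1{U_H(B)},\qquad H(x)=\frac1\lambda\int\min\{y,x\}\,\nu(dy).$$

The second is Le Cam's inequality [4]. Suppose that independent point processes each have at most one point, present with probability $p_i$. Then their superposition is within total variation distance $\sum_ip_i^2$ of the Poisson process with the same mean measure.

**Theorem 3.** *Fix $\rho,\lambda,B>0$ and a bounding function $f$. Put $a=\rho/\lambda$ and $F=1-\check f$ on $[0,\infty)$. Let $\varepsilon^*(\kappa)$ be the supremum of $\varepsilon$ over finite independent families with $C_i\sim\langle f,\rho_i\rangle$, $\sum_i\rho_i=\rho$ and $\max_i\rho_i\le\kappa\rho$. Then*
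$$\lim_{\kappa\downarrow0}\varepsilon^*(\kappa)=\frac1{U_{aF}(B)}=\Big(\sum_{n\ge0}a^nF^{\star n}(B)\Big)^{-1}.\tag{9}$$

*Proof. Upper bound.* Replace $C_i$ by
$$\tilde C_i(s,t)=\rho_i(t-s)-W_i(t)+W_i(s).$$
By (1), $0\le\tilde C_i\le C_i$, so this can only increase $L$. By Lemma 2, $\tilde C_i$ has mean rate $\rho_i$. For $u>0$ and $b\ge0$, Lemmas 2 and 3 give
$$
\begin{aligned}
\mathbb E[\tilde C_i(0,u)-\rho_iu-b]^+&\le\mathbb E\big[[W_i(0)-b]^+-[W_i(u)-b]^+\big]^+\\
&=\mathbb E\big[[W_i(u)-b]^+-[W_i(0)-b]^+\big]^+\\
&\le\rho_iu\Pr\{W_i(0)>b\}.
\end{aligned}
$$
The left side is convex in $b$, so it is at most $\rho_iu\check f(b)$. Equivalently,
$$\mathbb E\min\{\tilde C_i(0,u),x\}\ge\rho_iu\,F(x-\rho_iu),\qquad x\ge\rho_iu.\tag{10}$$

Fix $\tau>T>0$ and $\eta>0$. Put $u=\tau-T$, and let $\kappa\rho\tau\le\eta$. We modify each source independently as follows.

1. Choose $\phi_i$ uniformly in $[0,\tau)$. Keep only the energy in the blocks $(\phi_i+n\tau,\phi_i+n\tau+u]$, $n\in\mathbb Z$.
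2. In a block holding energy $y>0$, choose a time with distribution $d\tilde C_i/y$.
3. With probability $\min\{1,y/\eta\}$, replace the energy of the block by one impulse of size $\max\{y,\eta\}$ at that time. Otherwise delete it.

Given the sources, the conditional mean of each modified source is at most $\tilde C_i$. By (3), $L(T)$ is a supremum of affine, non-increasing functionals of the supply. Hence the modification does not decrease $\mathbb EL(T)$.

Each modified source is stationary and has at most one impulse in $(0,T]$. That impulse is present with probability $p_i\le\rho_iT/\eta$. Let $dt\,\nu(dy)$ be the total intensity of impulses, and let $H$ be as in Lemma 4. Step 3 preserves the mean of $\min\{y,x\}$ for $x\ge\eta$. Thus (10) gives, for $x\ge\eta$,
$$H(x)=\frac1{\lambda\tau}\sum_i\mathbb E\min\{\tilde C_i(0,u),x\}\ge H'(x):=a\Big(1-\frac T\tau\Big)F(x-\eta).$$
Set $H'=0$ below $\eta$. By (4), Le Cam's inequality and Lemma 4,
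$$\varepsilon^*(\kappa)\le\frac1{U_{H'}(B)}+\frac{\kappa\rho^2T^2}{\eta^2}+\frac B{\lambda T}.$$
Let $\kappa\to0$, then $\tau\to\infty$ and $\eta\to0$, and finally $T\to\infty$. The distribution $F$ has no atom except possibly at $0$, so $U_{H'}(B)$ increases to $U_{aF}(B)$.

*Lower bound.* If $aF(0)\ge1$, the right side of (9) is zero. Assume therefore that $aF(0)<1$. Since $F$ is concave, Khintchine's representation [5, Ch. V] gives a random variable $J\ge0$ with $F(x)=\mathbb E\min\{1,x/J\}$. The integrand is read as $1$ when $J=0$.

Take $N$ independent sources of rate $\rho/N$, each with its own copy of $J$. If $J<\eta$, the source delivers constant power $\rho/N$. Otherwise it delivers an impulse $J$ every $NJ/\rho$ time units, with a uniform phase. Its deficit has the distribution function
$$F_\eta(x)=p+\mathbb E[\min\{1,x/J\};J\ge\eta]\ge F(x),\qquad p=\Pr\{J<\eta\}.$$
These sources are thus admissible. Choose $\eta$ so small that $ap<1$.

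Fix $T$ and let $N\to\infty$. The total constant power tends to $p\rho$ in mean, and $L(T)$ is $T$-Lipschitz in this power. By Le Cam's inequality, the impulses in $(0,T]$ converge in total variation to a Poisson process with $\nu(dy)=\rho\Pr\{J\in dy\}/y$ on $y\ge\eta$. Apply Lemma 4 with the remaining load $\lambda(1-ap)$. Using (4) and letting $T\to\infty$, we obtain
$$\liminf_{N\to\infty}\varepsilon\ge\frac{1-ap}{U_H(B)},\qquad H=\frac{a(F_\eta-p)}{1-ap}.$$
Summing the geometric series contributed by the atom at $0$ gives $U_{aF_\eta}=U_H/(1-ap)$. This is finite because $H$ is Lipschitz with $H(0)=0$. As $\eta\downarrow0$, $F_\eta$ decreases to $F$ and converges to it in total variation. Dominated convergence gives $U_{aF_\eta}(B)\to U_{aF}(B)$. ∎

**Remark 4.** Let $f\le1$ be convex with $\int_0^\infty f=m$, and let $\lambda=\rho$. The elementary renewal theorem gives $U_F(B)\sim B/m$. Hence the constant in (6) is optimal for *every* such $f$. For $f(x)=e^{-x/m}$ we have $U_F(B)=1+B/m$, and the supremum over all independent families satisfies
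$$\frac m{B+m}\le\sup\varepsilon\le\frac mB.$$
The smallest battery that guarantees $\varepsilon\le\varepsilon_0$ for all $N$ therefore lies between $m/\varepsilon_0-m$ and $m/\varepsilon_0$.

As an example, take $N=1000$ sources of equal rate with $f(x)=e^{-x}$, and require $\varepsilon\le1\%$ at $\lambda=\rho$. Under arbitrary dependence, the $(\min,+)$ rule asks for $B\approx11513$, while the exact requirement from Theorem 1 is $B\approx4605$. Under independence, the Stieltjes rule of [1, Sec. VII] asks for $B\approx1075$. By Theorem 2, $B=100$ suffices, and it would also suffice for a million sources.

## VI. Uncorrelated Sources

Measurements can support a claim of zero correlation far more easily than a claim of mutual independence. We now determine what the weaker property provides.

**Definition 3.** The sources are *uncorrelated* if, for all $s<t$, the increments $W_i(t)-W_i(s)$ are pairwise uncorrelated.

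These increments are square integrable when $m_i<\infty$, as shown below. Pairwise independent sources are then uncorrelated. If each $C_i$ has mean rate exactly $\rho_i$, the first inequality in (1) is an equality almost surely. In that case, Definition 3 says that the harvests $C_i(s,t)$ are pairwise uncorrelated.

**Lemma 5.** *Let $x$ be a random function vanishing outside $[0,T]$. Assume that $\mathbb E\int x^2\le2T/\delta$, and that $\mathbb E(\int_Ix)^2\le2|I\cap[0,T]|$ for every interval $I$. For $b>0$ and $0<\gamma_0<1/\delta$,*
$$\mathbb E\sup_{n,A}\Big[\int_Ax-nb\Big]\le T\Big[\sqrt{\gamma_0}+\frac1b\Big(\frac1\pi\ln\frac1{\delta\gamma_0}+\frac1{\sqrt2}\Big)^2\Big],$$
*where $A$ ranges over unions of $n\ge0$ intervals in $[0,T]$.*

**Theorem 4.** *Let the sources be uncorrelated, let $\lambda\le\rho$, and assume $\Lambda=\ln(B/m)>1$. For every $N$,*
$$\varepsilon\le\frac mB\Big[1+\frac\Lambda{\Lambda-1}\Big(\frac{\Lambda+\ln\Lambda}\pi+\frac1{\sqrt2}\Big)^2\Big].\tag{11}$$
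*The right side is asymptotic to $m\Lambda^2/(\pi^2B)$ as $B/m\to\infty$.*

*Proof.* Take $\lambda=\rho$, and choose units in which $\rho=m=1$. For $s<t$, (1) gives
$$(W_i(t)-W_i(s))^2\le2\rho_i(t-s)W_i(t)-\big(W_i(t)^2-W_i(s)^2\big).$$
The last bracket is at most $2\rho_i(t-s)W_i(t)$, so it has mean zero by Lemma 2. The increments have mean zero and are uncorrelated, and therefore
$$\mathbb E(S(t)-S(s))^2\le2(t-s).\tag{12}$$

Put $\delta=B/\Lambda<B$. Define $x(t)=(S(t)-S(t-\delta))/\delta$ on $[0,T]$, and $x=0$ elsewhere. For $0\le s\le t\le T$,
$$\int_s^tx=\frac1\delta\int_0^\delta[S(t-v)-S(s-v)]\,dv.$$
By (12) and Jensen's inequality, $x$ satisfies the hypotheses of Lemma 5.

Intervals of length at most $B$ can be dropped from (3). For a longer interval $(s,t]$, (1) gives
$$\int_{s+\delta}^tx=\frac1\delta\int_{t-\delta}^tS-\frac1\delta\int_s^{s+\delta}S\ \ge\ S(t)-S(s)-\delta\ \ge\ (t-s)-C(s,t)-\delta.$$
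Hence $L(T)\le\sup_{n,A}[\int_Ax-n(B-\delta)]$. Apply Lemma 5 with $b=B-\delta$ and $\gamma_0=B^{-2}$. Since $\ln(1/(\delta\gamma_0))=\Lambda+\ln\Lambda$, we obtain (11). ∎

The logarithm is necessary, even for periodic sources with bounded deficits. The following lemma supplies their phases. Its construction adapts an idea of Narayanan [6].

**Lemma 6.** *There are pairwise independent uniform points $\theta_1,\dots,\theta_N$ on $\mathbb R/\mathbb Z$ such that, as $N\to\infty$,*
$$\mathbb E\Delta\ge(1-o(1))\frac{\sqrt N\ln N}{\sqrt2\,\pi},\qquad\text{where }\Delta=\sup_{\text{arcs }I}\big(N|I|-\#\{i:\theta_i\in I\}\big).$$

**Theorem 5.** *Let $\lambda=\rho$. As $B/m\to\infty$, there are finite families of pairwise independent periodic sources, with $m_i=m$ and $W_i\le2m$, for which*
$$\varepsilon\ge(1-o(1))\frac{m\ln^2(B/m)}{\pi^2B}.$$

*Proof.* Let $\rho_i=\rho/N$ and $P=2mN/\rho$. Source $i$ delivers impulses $2m$ at the times $(\theta_i+n)P$, $n\in\mathbb Z$. The phases constructed for Lemma 6 have a rotation-invariant joint law, so the sources are jointly stationary. Each deficit is uniform on $[0,2m]$.

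Using a nearly optimal arc once per period in (3) gives
$$\varepsilon\ge\frac{2m\,\mathbb E\Delta-B}{2mN}.$$
With $\Lambda=\ln(B/m)$, choose $N=\lceil\pi^2B^2/(2m^2\Lambda^2)\rceil$. Then $\ln N\sim2\Lambda$, so $2m\,\mathbb E\Delta\ge(2-o(1))B$. Since $2mN\sim\pi^2B^2/(m\Lambda^2)$, the claim follows. ∎

**Remark 5.** Consider a small target $\varepsilon_0$ that must be met for all $N$. Pairwise independent sources need a battery asymptotic to $m\ln^2(1/\varepsilon_0)/(\pi^2\varepsilon_0)$, compared with $m/\varepsilon_0$ for independent ones. The joint law of any two sources is the same in the two situations.

## VII. Related Work

Earlier work falls into three groups: calculus models of energy storage, multiplexing of regulated traffic, and maximal inequalities under limited independence.

In the first group, Kansal *et al.* [7] size a battery from deterministic charging curves. Wu *et al.* [1] and Wang *et al.* [2] introduce stochastic curves and combine sources by convolution. Ghiassi-Farrokhfal *et al.* [8] extend the approach to imperfect storage. Bounds that pass through the tail of the aggregate deficit meet the obstacle in Remark 3. Recently, Koksal *et al.* [9] studied storage together with aggregation of data-center loads. They use an effective-bandwidth analysis, which needs the log moment generating function of the load and a positive power margin. Theorem 2 needs neither.

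The second group is closest to Section V. Guillemin *et al.* [10] bound the mean delay of independent leaky-bucket flows, and their bound becomes exact for many flows. Ying *et al.* [11] show that the workload of such flows is asymptotically smaller than that of an M/G/1 queue. The idea that a Poisson model is extremal comes from this line of work. Vojnović and Le Boudec [12] bound the overflow probability for finitely many regulated flows. These results assume deterministic regulators and load below capacity, and the comparison queue is unstable at full load. Theorem 2 bounds the loss of a finite store at full load, for every $N$ and for deficits that need only a finite mean. Variational loss formulas such as (3) are known [13, Ch. 9], and squaring a queueing recursion, as in (8), goes back to Kingman [14]. To our knowledge, the switch-off comparison and the resulting bound (7) are new.

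In the third group, the Rademacher–Menshov inequality gives a squared logarithm for the second moment of the maximum of orthogonal sums. Narayanan [6] shows that this order is attained by pairwise independent random walks. He uses a bias of harmonic shape, a random rotation, and a mixture that cancels the remaining correlations. Lemma 6 follows this plan on the circle. Theorem 4 differs from a maximal inequality in that it controls arbitrarily many disjoint intervals over an unbounded horizon. The one-sided bound in (1) is what makes its logarithm depend on $B/m$ alone.

## VIII. Conclusion and Future Work

For stationary sources, an ideal battery and a constant load equal to the total guaranteed rate, the required storage depends sharply on the kind of independence available. It is proportional to the number of sources under arbitrary dependence. Under independence, it is at most $m/\varepsilon$ for any number of sources. Under zero correlation, it remains bounded in the number of sources, at the cost of a squared logarithm.

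Several questions remain. (1) We have not determined the exact worst case for a fixed number of independent sources; in particular, we do not know whether (9) is an upper bound for every $N$ at $\lambda=\rho$. (2) Our lower bounds use impulses, and a peak-power limit may permit a smaller battery. (3) Leakage, conversion losses and random demand are not covered by the model.

## Appendix

### A. Proof of Lemma 1

Both $D_k$ and $y_k$ are non-decreasing functions of $D_{k-1}+x_k$, so monotonicity follows by induction. Also, $|y_k|$ is the distance from $D_{k-1}+x_k$ to $[0,B]$, which is at most $|x_k|$.

For any block $(j,k]$,
$$\sum_{j<n\le k}x_n=D_k-D_j+\sum_{j<n\le k}y_n\le B+\sum_{j<n\le k}[y_n]^+.$$
Thus the maximum is at most $\sum_k[y_k]^+$. Conversely, cut time at every index with $D_j=0$. In each piece containing a positive $y_k$, take the block from the start of the piece to the last such $k$. On this block, $D$ moves from $0$ to $B$ and no $y_n$ is negative, so equality holds above. These blocks cover every positive $y_k$. ∎

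### B. Proof of Lemma 2

We have $\mathbb E[X'-X]^+=\int\Pr\{X\le y<X'\}\,dy$. For every $y$,
$$\Pr\{X\le y<X'\}-\Pr\{X'\le y<X\}=\Pr\{X\le y\}-\Pr\{X'\le y\}=0.$$
The two expectations therefore have the same integrand. ∎

### C. Proof of Lemma 3

If $W_i>b$ throughout $[s,t]$, the claim follows from (1). Otherwise, let $u^*$ be the supremum of the times $u\in[s,t]$ with $W_i(u)\le b$. Applying (1) at these times gives $W_i(t)-b\le\rho_i(t-u^*)$. Since $W_i>b$ on $(u^*,t]$, the claim follows. ∎

### D. Proof of Lemma 4

We recall the classical argument. The battery content is regenerative; let $G$ be its stationary distribution function. Equating the rates of downcrossings and upcrossings of a level $x\in(0,B)$ gives, almost everywhere,
$$\lambda G'(x)=\int_{[0,x]}\nu\big((x-y,\infty)\big)\,dG(y).$$
There is no atom at $B$. Integration gives $G=G(0)+H\star G$ on $[0,B]$, and hence $G=G(0)U_H$. Since $G(B)=1$, we have $G(0)=1/U_H(B)$. The argument of Lemma 1, applied in continuous time, shows that $L(T)$ equals $\lambda$ times the time spent empty. Thus $\varepsilon=G(0)$. ∎

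### E. Proof of Lemma 5

Let $\hat x$ be the Fourier transform of $x$, and define
$$\|x\|_\gamma^2=\frac1{2\pi}\int\frac{|\hat x(\omega)|^2}{\omega^2+\gamma^2}\,d\omega.$$
We use the identity $\int_0^\infty\gamma e^{-\gamma h}(1-\cos\omega h)\,dh=\omega^2/(\omega^2+\gamma^2)$. With Plancherel's theorem, it gives
$$\mathbb E\|x\|_\gamma^2=\frac12\int_0^\infty\gamma e^{-\gamma h}\int_{\mathbb R}\mathbb E\Big(\int_t^{t+h}x\Big)^2dt\,dh\le\frac T\gamma,\tag{13}$$
because the integral over $t$ is at most $2hT$.

Let $\chi$ be the indicator of a union $A$ of $n$ intervals in $[0,T]$. Then $\int(\chi(t+h)-\chi(t))^2dt\le2nh$. The same identity gives
$$\frac1{2\pi}\int|\hat\chi(\omega)|^2\frac{\omega^2}{\omega^2+\gamma^2}\,d\omega\le\frac n\gamma.\tag{14}$$

Put $\gamma_1=1/\delta$. For $\omega\ne0$, we have $1=\frac2\pi\int_0^\infty|\omega|(\omega^2+\gamma^2)^{-1}d\gamma$. Split this integral at $\gamma_0$ and $\gamma_1$, and apply $\frac2\pi\arctan z\le z/\sqrt{1+z^2}$ to the two outer parts. This yields
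$$1\le\frac{\gamma_0}{\sqrt{\omega^2+\gamma_0^2}}+\frac2\pi\int_{\gamma_0}^{\gamma_1}\frac{|\omega|}{\omega^2+\gamma^2}\,d\gamma+\frac{|\omega|}{\sqrt{\omega^2+\gamma_1^2}}.$$
Insert this into $\int_Ax\le\frac1{2\pi}\int|\hat x||\hat\chi|$. The Cauchy–Schwarz inequality and (14) give
$$\int_Ax\le\gamma_0\sqrt T\,\|x\|_{\gamma_0}+\sqrt n\,Q,\qquad Q=\frac2\pi\int_{\gamma_0}^{\gamma_1}\frac{\|x\|_\gamma}{\sqrt\gamma}\,d\gamma+\Big(\delta\int x^2\Big)^{1/2}.$$
The variable $Q$ depends on neither $A$ nor $n$, and $\sqrt n\,Q-nb\le Q^2/(4b)$. By (13), the first term has mean at most $T\sqrt{\gamma_0}$. By (13) and Minkowski's inequality,
$$(\mathbb EQ^2)^{1/2}\le\sqrt T\Big(\frac2\pi\ln\frac{\gamma_1}{\gamma_0}+\sqrt2\Big).$$
Combining these bounds proves the lemma. ∎

### F. Proof of Lemma 6

Write $e(\theta)=e^{2\pi\mathrm i\theta}$. For large $N$, put
$$M=\Big\lfloor\frac{\sqrt N}{\ln N}\Big\rfloor,\qquad\eta=\frac{\pi M}{\sqrt N},\qquad\beta=\frac{1-\eta}{\sqrt{2N}}.$$

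*Step 1: a configuration with a depleted arc.* Let $V_1,V_2$ be independent uniform points on the circle, and define
$$p(\theta)=1+2\beta\sum_{k=1}^M\big[\sin2\pi k(\theta-V_2)-\sin2\pi k(\theta-V_1)\big].$$
Since $4\beta M\to0$, this is a positive probability density. Define $x_j\in(0,1)$ by $\int_0^{x_j}p=(j-\frac12)/N$. The counting function of these points differs from $N\int_0^\theta p$ by at most $\frac12$. Integration by parts gives, for smooth complex $\varphi$,
$$\Big|\sum_j\varphi(x_j)-N\int\varphi p\Big|\le\frac12\int_0^1|\varphi'|.\tag{15}$$

Let $z_j=x_j+\xi_j$, where the $\xi_j$ are drawn independently from the Fejér density, whose Fourier coefficients are $w_k=[1-|k|/M]^+$. Let $I$ be the arc from $V_1$ to $V_2$ in the positive direction. Apply (15) to the convolution of $\mathbf 1_I$ with the Fejér density, whose variation is at most $2$. We obtain
$$\mathbb E\big[N|I|-\#\{j:z_j\in I\}\mid V_1,V_2\big]\ge\frac{2N\beta}\pi\sum_{k=1}^M\frac{w_k}k\big(1-\cos2\pi k(V_2-V_1)\big)-1.$$
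The cosines have mean zero, and $\sum_{k=1}^Mw_k/k\sim\frac12\ln N$. Hence this configuration satisfies the required bound on $\mathbb E\Delta$.

*Step 2: its pair correlations.* For $1\le k\le M$,
$$\Big|\int e(k\theta)p(\theta)\,d\theta\Big|=\beta|e(kV_2)-e(kV_1)|,$$
which has mean square $2\beta^2$. By (15) and Minkowski's inequality,
$$\Big(\mathbb E\Big|\sum_je(kx_j)\Big|^2\Big)^{1/2}\le(1-\eta)\sqrt N+\pi M=\sqrt N.$$
For every $k\ge1$, it follows that
$$\mathbb E\Big|\sum_je(kz_j)\Big|^2=N+w_k^2\Big(\mathbb E\Big|\sum_je(kx_j)\Big|^2-N\Big)=N-d_k,$$
where $0\le d_k\le N$, and $d_k=0$ for $k\ge M$.

*Step 3: exact pairwise independence.* With probability $q_0$, use the points $z_j$. With probability $q_k$, for $1\le k<M$, use instead $N$ independent points of density $1+\cos2\pi k\theta$. For the latter points, the mean square of the exponential sum is $N+N(N-1)/4$ at frequency $k$, and $N$ at every other positive frequency. Choose
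$$q_k=\frac{4q_0d_k}{N(N-1)},\qquad\sum_{k=0}^{M-1}q_k=1.$$
Then $q_0\ge(1+4M/(N-1))^{-1}\to1$, and the mixture has mean square exactly $N$ at every nonzero frequency.

Finally, permute the points uniformly at random and apply a common uniform rotation. Call the result $\theta_1,\dots,\theta_N$, and let $i\ne j$. The rotation gives $\mathbb Ee(k\theta_i+k'\theta_j)=0$ unless $k'=-k$. For $k'=-k\ne0$, exchangeability gives
$$\mathbb Ee(k(\theta_i-\theta_j))=\frac{\mathbb E|\sum_le(k\theta_l)|^2-N}{N(N-1)}=0.$$
Thus $(\theta_i,\theta_j)$ is uniform on the torus. The variable $\Delta$ is non-negative and unchanged by permutation and rotation. Its mean is therefore at least $q_0$ times the bound of Step 1. ∎
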